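# A full Nesterov–Todd step algorithm for monotone semidefinite linear complementarity problems with a data-independent doubly logarithmic iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a path-following algorithm for monotone semidefinite linear complementarity problems of order $n$. Besides full Nesterov–Todd steps it uses one operation: it records how the Cholesky factor of the iterate changes in one short step, and repeats this change by taking a matrix power. Assume exact arithmetic and a strictly feasible start near the $\mu_0$-center, and put $T=\log(n\mu_0/\epsilon)$. The algorithm keeps the classical iteration bound $O(\sqrt n\,T)$. We prove that it also stops within $2^{O(n^2)}\log(T+2)$ iterations, whatever the data. No strict complementarity, nondegeneracy or error bound is assumed. The result follows from a general bound in terms of the intervals on which the Cholesky pivots of the central path behave like powers of the barrier parameter. This bound also shows that the algorithm is slower than any polygonal path-following method in a fixed wide neighborhood by at most a factor $O(n^7\log(T+2))$.

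**Keywords:** semidefinite linear complementarity, interior-point methods, full Nesterov–Todd step, iteration complexity.

## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, of dimension $N=n(n+1)/2$, with inner product $X\bullet Y=\operatorname{Tr}(XY)$. For a linear map $L$ on $S^n$ with $L(X)\bullet X\ge0$ and for $Q\in S^n$, the monotone semidefinite linear complementarity problem (SDLCP) asks for $X,Y\succeq0$ with $Y=L(X)+Q$ and $X\bullet Y=0$. We treat the more general form of Kojima, Shindoh and Hara [9]:
$$X,Y\succeq0,\qquad (X,Y)\in\mathcal F,\qquad X\bullet Y=0. \tag{1}$$
Here $\mathcal F\subset S^n\times S^n$ is an affine space of dimension $N$ that is monotone, meaning that $(X-X')\bullet(Y-Y')\ge0$ for any two of its points. This form includes primal-dual semidefinite optimization (SDO).

Achache and Tabchouche [1] solve the SDLCP by full Nesterov–Todd (NT) steps [13] in $O(\sqrt n\log(n/\epsilon))$ iterations. Their steps converge quadratically to each $\mu$-center, but $\mu$ decreases only linearly. We ask whether the speed of the step can be carried over to the whole run, so that $\log(1/\epsilon)$ becomes $\log\log(1/\epsilon)$ uniformly over all problems of a given order.

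For linear optimization, uniform bounds are well understood. The iteration bound of Vavasis and Ye [17] depends only on the constraint matrix. Allamigeon et al. [3] match, up to a polynomial factor, the number of segments of any polygonal line near the central path. This gives them a bound that depends only on the dimension. For polygonal methods such a bound must be exponential [2].

For semidefinite problems, the fast convergence results that we know for Newton-type methods are local. Luo, Sturm and Zhang [10] prove superlinear convergence under strict complementarity. Without that condition, standard methods lose superlinear convergence already over the orthant [12], where higher-order methods restore it [16]. Basu and Mohammad-Nezhad [5] bound the algebraic degree of the central path of SDO. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [11] obtained a local doubly logarithmic bound without strict complementarity. It requires a reparametrization exponent suited to the instance and a regularity assumption on the predictor. Bao et al. [4] obtain local quadratic convergence of a Gauss–Newton method under second-order and constraint qualification conditions. In all these results, the start of the fast phase depends on the data. Renegar's elimination algorithm [15] is uniformly doubly logarithmic for semialgebraic problems, but it has no polynomial bound in the dimension.

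In this paper we obtain global bounds for a polynomial interior-point algorithm. We assume exact arithmetic and a strictly feasible start near the $\mu_0$-center, and we write $T=\log(n\mu_0/\epsilon)>0$. Each iteration solves at most six NT systems.

Theorem 1 gives the classical bound $O(\sqrt n\,T)$ and a second bound that grows only like $\log T$ when the other parameters are fixed. These parameters describe an approximation of the Cholesky pivots of the central path by piecewise powers of $\mu$. The theorem has the following consequences.

| Problems | Iterations |
|---|---|
| all monotone problems | $2^{O(n^2)}\log(T+2)$ |
| $L$ of rank $r$, or SDO with $r$ constraints | $(n+1)^{O(r+1)}\log(T+2)$ |
| $L$ strongly monotone, with condition number $\kappa$ | $O(n^{15/2}\log(n\kappa(T+2)))$ |
| path traceable by $s$ segments in the wide neighborhood $\mathcal N_\beta$ | $O(n^7s\log((T+2)/\beta))$ |

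One algorithm attains all these bounds, without knowing $r$, $\kappa$ or $s$. The first bound is impossible for polygonal methods in a fixed wide neighborhood, even for $n=2$.

Several ingredients come from earlier work. Our way of writing the Newton system and the use of multiplicative updates follow Permenter [14]. Triangular scalings were used by Chua [6]. Counting pieces of the central path is the idea of [2, 3]. Lemma 5 adapts the classical Lyapunov–Perron treatment of triangular differential equations.

Section 2 describes the algorithm and Section 3 proves the general bound. Section 4 derives the table, and Section 5 concludes.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The group of lower triangular matrices with positive diagonal is $\mathcal T$. For $X\succ0$, $\operatorname{chol}(X)$ is the $G\in\mathcal T$ with $GG^T=X$. All constants in $O(\cdot)$ are absolute.

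## 2. A full Nesterov–Todd step method with extrapolation

### 2.1. The central path and its pivots

We assume that $\mathcal F$ contains a positive definite pair. Then (1) is solvable, and for each $\mu>0$ there is a unique positive definite pair $(X(\mu),Y(\mu))\in\mathcal F$ with $X(\mu)Y(\mu)=\mu I$. It depends smoothly on $\mu$ [9]. Put
$$\mu=\mu_0e^{-t},\qquad G(t)=\operatorname{chol}X(\mu),\qquad \xi=G^{-1}\dot G,\qquad p_i=G_{ii}^2 .$$
The *pivot* $p_i$ is the ratio of the leading principal minors of $X(\mu)$ of orders $i$ and $i-1$.

**Definition.** The path has *type* $(k,q,C)$ if $[0,T]$ can be divided into $k$ intervals, called pieces, on each of which there are constants $c_i,\alpha_i$ with
$$|\log p_i(t)-c_i+\alpha_it|\le C\qquad(i=1,\dots,n), \tag{2}$$
where each $\alpha_i$ is a fraction with denominator at most $q$. We allow $q=\infty$, which means that the exponents $\alpha_i$ are arbitrary real numbers.

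### 2.2. The Nesterov–Todd search directions

For $G\in\mathcal T$ and $\mu>0$, the scaled space
$$\mathcal F(G,\mu)=\{(G^{-1}XG^{-T},\ \mu^{-1}G^TYG):(X,Y)\in\mathcal F\}$$
is monotone and has dimension $N$. It therefore has no nonzero direction of the form $(D,-D)$. Hence exactly one $D\in S^n$ satisfies
$$(I+D,\ I-D)\in\mathcal F(G,\mu). \tag{3}$$
The corresponding point of $\mathcal F$ is
$$X_+=G(I+D)G^T,\qquad Y_+=\mu G^{-T}(I-D)G^{-1}. \tag{4}$$
This is the full NT step from the pair $X=GG^T$, $Y=\mu X^{-1}$, which is centered but need not lie in $\mathcal F$.

Our proximity measure is $\delta(G,\mu)=\|D\|$. When $\delta<1$, an *NT step on $G$ at $\mu$* replaces $G$ by $\operatorname{chol}(X_+)$.

### 2.3. The generic algorithm

Let $\theta=1/(40\sqrt n)$ and $\mu_j=(1-\theta)^j\mu_0$. The algorithm keeps approximate Cholesky factors $G,G'$ of two consecutive centers. The matrix $E=G^{-1}G'$ describes one short step, and $E^m$ is tried in place of $m$ short steps.

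> **Input:** $\epsilon>0$, $\mu_0>0$, and a positive definite pair $(X^0,Y^0)\in\mathcal F$ with $\|\mu_0^{-1}(X^0)^{1/2}Y^0(X^0)^{1/2}-I\|\le1/2$.
>
> Obtain $G$ from $\operatorname{chol}(X^0)$ by four NT steps at $\mu_0$. Obtain $G'$ from $G$ by two NT steps at $\mu_1$. Set $j:=0$ and $m:=1$.
>
> **While** $n\mu_j>\epsilon$:
>
> 1. Set $E:=G^{-1}G'$, $\hat G:=GE^m$ and $\hat G':=\hat GE$.
> 2. If $\delta(\hat G,\mu_{j+m})\le8^{-m}$ and $\delta(\hat G',\mu_{j+m+1})\le8^{-m}$, *accept*. Obtain $G$ and $G'$ from $\hat G$ and $\hat G'$ by three NT steps each, at these two parameters. Set $j:=j+m$ and then $m:=2m$.
> 3. Otherwise *reject*, and set $m:=m/2$.
>
> **Output:** the pair (4) for $G$ and $\mu_j$.

*Figure 1: Algorithm 2.3.*

The two tests supply the first correcting steps, so an iteration solves at most six systems (3). The power $E^m$ costs $\log_2m$ squarings. The constants have not been optimized.

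## 3. Complexity analysis

### 3.1. Feasibility and quadratic convergence of the NT step

We use the distance $d(G,G')=\|\log(SS^T)\|$, where $S=G^{-1}G'$. It is the usual complete Riemannian distance between $GG^T$ and $G'G'^T$ [7, Chapter 6], and it is invariant under left multiplication in $\mathcal T$. Every lower triangular matrix $\zeta$ satisfies
$$\sqrt2\,\|\zeta\|\le\|\zeta+\zeta^T\|. \tag{5}$$

**Lemma 1.** *Let $S\in\mathcal T$ and $d=d(I,S)$. If $d\le1/2$, then $\|S-I\|\le d$. If $\|S-I\|\le1/4$, then $d\le3\|S-I\|$.*

*Proof.* The curve $S(u)=\operatorname{chol}((SS^T)^u)$, $0\le u\le1$, has constant speed $d$. By (5), $\|S(u)^{-1}\dot S(u)\|\le d/\sqrt2$. Gronwall's inequality gives $\|S-I\|\le e^{d/\sqrt2}-1\le d$.

For the second claim, the singular values of $S$ satisfy $\sum(\sigma_i-1)^2\le\|S-I\|^2$, and $d^2=4\sum\log^2\sigma_i$. Since $|\log\sigma_i|\le\frac43|\sigma_i-1|$, the claim follows. ∎

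Monotonicity will be used through the following implication for $P,a,b\in S^n$:
$$(P-a)\bullet(P+b)\le0\quad\Longrightarrow\quad\|P\|^2\le\|a\|^2+\|b\|^2. \tag{6}$$
Indeed, the hypothesis says that $\|P-\frac{a-b}2\|\le\|\frac{a+b}2\|$. In particular, if $(I+a,I+b)\in\mathcal F(G,\mu)$, then $\delta(G,\mu)^2\le\|a\|^2+\|b\|^2$.

**Lemma 2.** *Let $\delta=\delta(G,\mu)$ and $d=d(G,\operatorname{chol}X(\mu))$.*

*(a) If $\delta<1$, then (4) is strictly feasible, $X_+\bullet Y_+\le n\mu$, and $\delta(\operatorname{chol}X_+,\mu)\le\delta^2$.*

*(b) If $\delta\le1/8$, then $d\le2\delta$.*

*(c) If $d\le1/2$, then $\delta\le2d$.*

*Proof.* (a) We have $I\pm D\succ0$ and $X_+\bullet Y_+=\mu(n-\delta^2)$. Write $\operatorname{chol}(I+D)=(I+D)^{1/2}O$ with $O$ orthogonal. In the new scaling, (4) becomes $(I,\ I-O^TD^2O)$. Now apply (6).

(b) One NT step has length $\|\log(I+D)\|\le\delta/(1-\delta)$. By (a), repeated steps have total length at most $\delta/(1-\delta)^2\le2\delta$. The pairs (4) converge to a positive definite pair in $\mathcal F$ with product $\mu I$, which is the center.

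(c) The scaled center is $(W,W^{-1})$ with $\|\log W\|=d$. Thus (6) gives $\delta\le\sqrt2(e^d-1)\le2d$. ∎

The scaled derivative of the central path with respect to $t$ is $(P,-I-P)$, where $P=\xi+\xi^T$. Monotonicity gives $\|P\|\le\sqrt n$. Consequently,
$$\|\xi\|\le\sqrt n,\qquad \Big|\frac{d}{dt}\log p_i\Big|\le\sqrt n,\qquad d(G(t),G(s))\le\sqrt n\,|t-s|. \tag{7}$$

### 3.2. Updating the barrier parameter

Put $h=-\log(1-\theta)$, $t_j=jh$, $G_j=G(t_j)$ and $E_j=G_j^{-1}G_{j+1}$. Then $\sqrt n\,h\le1/39$. By (7) and Lemma 1, $\|E_j^{\pm1}-I\|\le1/39$.

**Lemma 3.** *At the start of every iteration, $\delta(G,\mu_j)$ and $\delta(G',\mu_{j+1})$ are at most $2^{-12m}$. A trial with $m=1$ is always accepted.*

*Proof.* By (6), the input has proximity at most $1/2$, and four steps reduce it to $2^{-16}$. Lemma 2 and (7) then give $\delta(G,\mu_1)\le1/8$, so two steps give $\delta(G',\mu_1)\le2^{-12}$. After an acceptance, three steps reduce $8^{-m}$ to $2^{-12(2m)}$. A rejection only weakens the required inequality.

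If $m=1$, then $\hat G=G'$. Also $d(G',\hat G')=d(G,G')\le1/39+2\cdot2^{-11}$. Therefore
$$d(\hat G',G_{j+2})\le2/39+3\cdot2^{-11}<1/16,$$
and Lemma 2(c) shows that the trial is accepted. ∎

Thus the algorithm is well defined. The next lemma shows that a long trial succeeds when $\xi$ is nearly constant.

**Lemma 4.** *A trial is accepted if $\|\xi(s)-\xi(s')\|\le2^{-11m}$ for all $s,s'\in[t_j,t_{j+m+1}]$.*

*Proof.* Let $\eta=2^{-11m}$. The matrix $E_{j+i}$ is the value at $u=h$ of the solution of $\dot Z=Z\xi(t_{j+i}+u)$, $Z(0)=I$. Variation of constants gives
$$\|E_{j+i}-E_j\|\le he^{\sqrt nh}\eta\le\eta\qquad(0\le i\le m).$$
By Lemmas 1–3, $G=G_jS$ and $G'=G_{j+1}S'$, where $S^{\pm1}$ and $S'$ are within $\eta$ of $I$. Hence $E=S^{-1}E_jS'$ is within $3\eta$ of $E_j$, and within $4\eta$ of each $E_{j+i}$.

Put $S_i=G_{j+i}^{-1}GE^i$. Then $S_0=S$ and
$$S_{i+1}-I=E_{j+i}^{-1}(S_i-I)E+E_{j+i}^{-1}(E-E_{j+i}).$$
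So $\|S_{i+1}-I\|\le2\|S_i-I\|+8\eta$, which gives $\|S_i-I\|\le9\cdot2^i\eta$ for $i\le m+1$. By Lemmas 1 and 2(c), both tested proximities are at most $108\cdot2^{-10m}\le8^{-m}$. ∎

### 3.3. The central path on one piece

Condition (2) controls only $n$ scalar functions, and only up to a constant factor. We now show that it forces the whole matrix $\xi$ to be almost constant, with an error that is exponentially small in the distance to a few exceptional points.

Fix a piece, of length $\lambda$. If $|\alpha_i|>n$, then (2) and (7) give $(|\alpha_i|-n)\lambda\le2C$. Replacing $\alpha_i$ by $\pm n$ and doubling $C$, we may assume that $|\alpha_i|\le n$ for all $i$. Put
$$H=\operatorname{Diag}(\alpha),\qquad K=\big(n(T+2)e^C\big)^n,\qquad \nu=\min\{2q^4,\ 2(n+1)4^n\}.$$
Note that $K\ge\max\{2^n,T\}$.

**Lemma 5.** *There is a constant $B\in\mathcal T$ such that, on the piece,*
$$G(t)=Be^{-tH/2}U(t),\qquad U(t)\in\mathcal T,\qquad \|U(t)^{\pm1}\|\le K^{O(1)}.$$

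*Proof.* If $U(t)\in\mathcal T$ solves $\dot U=\frac12HU+U\xi$, differentiation shows that $GU^{-1}e^{tH/2}$ is constant. It suffices to find a solution with the stated bounds.

Take $U_{ii}=e^{(\alpha_it-c_i)/2}G_{ii}$, which lies in $[e^{-C/2},e^{C/2}]$. For $i>l$ the equation reads
$$\dot U_{il}=\big(\tfrac12\alpha_i+\xi_{ll}\big)U_{il}+\sum_{l<r\le i}U_{ir}\xi_{rl}.$$
By (2), the homogeneous equation has propagator at most $e^Ce^{(\alpha_i-\alpha_l)(t-s)/2}$ from time $s$ to time $t$.

Solve these equations by induction on $i-l$. Prescribe $U_{il}=0$ at the left end of the piece if $\alpha_i\le\alpha_l$, and at the right end otherwise. Every propagator that occurs is then at most $e^C$. With $R=2+n^{3/2}Te^C$ we obtain $|U_{il}|\le e^{C/2}R^{i-l}$. Triangular inversion gives $|(U^{-1})_{il}|\le e^{C/2}(2e^CR)^{i-l}$. ∎

Give $S^n\times S^n\times\mathbb R$ its standard orthonormal coordinates. Assign to each coordinate $a$ a weight $w_a(\alpha)$, namely
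$$\tfrac12(\alpha_i+\alpha_l)\ \text{ to }X_{il},\qquad 1-\tfrac12(\alpha_i+\alpha_l)\ \text{ to }Y_{il},\qquad 0\ \text{ to the last coordinate}.$$
The next lemma turns near-equalities between weights into exact equalities.

**Lemma 6.** *There is $\alpha'\in\mathbb R^n$, with $|\alpha_i'|\le n4^n$, such that $|w_a(\alpha)-w_b(\alpha)|<1/\nu$ implies $w_a(\alpha')=w_b(\alpha')$.*

*Proof.* Each function $f=2(w_a-w_b)$ is affine with integer coefficients. Its linear part has $\ell_1$-norm at most 4, and its constant term is $0$ or $\pm2$. If $\nu=2q^4$, then a nonzero value $f(\alpha)$ has modulus at least $q^{-4}=2/\nu$, so we take $\alpha'=\alpha$.

Otherwise, let $\mathcal R$ be the set of those $f$ with $|f(\alpha)|<2/\nu$. Choose $f_1,\dots,f_r\in\mathcal R$ whose linear parts form a basis for the span of the linear parts in $\mathcal R$. Complete this basis by coordinate functions, and let $\alpha'$ be the common zero of the resulting $n$ functions. By Hadamard's inequality, their determinant has modulus $g\le4^n$. Cramer's rule gives $|\alpha_i'|\le n4^n$.

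For $f\in\mathcal R$, Cramer's rule also gives integers $g_s$, with $|g_s|\le4^n$, such that $gf-\sum_sg_sf_s$ is constant. This constant is an integer. Evaluating at $\alpha$ shows that its modulus is less than $2(n+1)4^n/\nu=1$. It is therefore zero, and $f(\alpha')=0$. ∎

Let $\mathcal A$ and $\mathcal A'$ be the diagonal operators with entries $w_a=w_a(\alpha)$ and $w'_a=w_a(\alpha')$. Let $\mathcal L_t$ be the linear span of
$$\mathcal F(Be^{-tH/2},\mu_0e^{-t})\times\{1\}.$$
Then $\mathcal L_t=e^{t\mathcal A}\mathcal L_0$.

**Lemma 7.** *There is a set $\Sigma$ of $O(n^3\nu)$ points of the piece, including its ends, such that for all $t$ in the piece and all $z\in\mathcal L_t$,*
$$\operatorname{dist}(\mathcal A'z,\mathcal L_t)\le K^{O(1)}e^{-\ell(t)/(2\nu)}\|z\|,\qquad \ell(t):=\operatorname{dist}(t,\Sigma).$$

*Proof.* Take a matrix whose columns form a basis of $\mathcal L_0$, and let $\pi_J$ be its maximal minor with row set $J$. The corresponding minors for $\mathcal L_t$ are $\pi_J(t)=e^{tw_J}\pi_J$, where $w_J=\sum_{a\in J}w_a$. The function
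$$\varphi(t)=\max_J\log|\pi_J(t)|$$
is convex and piecewise linear, with slopes of modulus at most $(N+1)(n+1)$. Let $\Sigma$ consist of the ends of the piece and the points in it where $\lfloor2\nu\varphi'_+\rfloor$ jumps. There are $O(n^3\nu)$ such points.

Fix $t$, write $\ell=\ell(t)$, and choose a maximizing $J$ with $w_J=\varphi'_+(t)$. Then $\mathcal L_t$ is given by
$$z_b=\sum_{a\in J}\tau_{ba}z_a\quad(b\notin J),\qquad |\tau_{ba}|=|\pi_{J-a+b}(t)/\pi_J(t)|.$$
The slopes of $\varphi$ on $(t-\ell,t+\ell)$ differ by less than $1/(2\nu)$. Hence, for $s=\pm\ell$,
$$\log|\pi_{J-a+b}(t)|+s(w_J+w_b-w_a)\le\varphi(t+s)\le\varphi(t)+sw_J+\ell/(2\nu).$$
It follows that $|\tau_{ba}|\le e^{-\ell/(2\nu)}$ whenever $|w_b-w_a|\ge1/\nu$. For all other pairs, $w_b'=w_a'$ by Lemma 6.

Let $z'\in\mathcal L_t$ agree with $\mathcal A'z$ on $J$. For $b\notin J$,
$$(\mathcal A'z-z')_b=\sum_{a\in J}(w_b'-w_a')\tau_{ba}z_a,$$
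which gives the bound. ∎

**Lemma 8.** *For $t$ in the piece and $s,s'\in[t,t+\ell(t)/2]$,*
$$\|\xi(s)-\xi(s')\|\le K^{O(1)}e^{-\ell(t)/(4\nu)}.$$

*Proof.* Put $W=UU^T$. The central path gives the curve $z(t)=(W,W^{-1},1)\in\mathcal L_t$, with $\|z\|\le K^{O(1)}$. Since $e^{-t\mathcal A}z(t)\in\mathcal L_0$, we have $\dot z-\mathcal Az\in\mathcal L_t$. Let
$$v=\dot z-(\mathcal A-\mathcal A')z=(v_1,v_2,0).$$
By Lemma 7, $v-r\in\mathcal L_t$ for some $r$ with $\|r\|\le K^{O(1)}e^{-\ell(t)/(2\nu)}$. If $r_0$ is the last coordinate of $r$, then $v-r+r_0z$ lies in $\mathcal L_t$ and has last coordinate zero. Its matrix components are therefore a direction of a monotone space, and have nonnegative inner product.

Put $H'=\operatorname{Diag}(\alpha')$ and define the lower triangular matrix
$$\zeta=U^{-1}\dot U-\tfrac12U^{-1}(H-H')U.$$
Direct computation gives
$$U^{-1}v_1U^{-T}=\zeta+\zeta^T,\qquad U^Tv_2U=-(\zeta+\zeta^T).$$
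Apply (6) to $v-r+r_0z$ after this scaling, and then use (5). This yields
$$\|\zeta(t)\|\le K^{O(1)}e^{-\ell(t)/(2\nu)}. \tag{8}$$

By Lemma 5, $\xi=\Xi+\zeta$, where
$$\Xi=-\tfrac12U^{-1}H'U=-\tfrac12G^{-1}(BH'B^{-1})G.$$
The first expression shows that $\|\Xi\|\le K^{O(1)}$. The second shows that
$$\dot\Xi=\Xi\xi-\xi\Xi=\Xi\zeta-\zeta\Xi.$$
The interval $[t,t+\ell(t)/2]$ has length at most $K$, and $\ell\ge\ell(t)/2$ on it. Integrating $\dot\Xi$ and using (8) completes the proof. ∎

### 3.4. Iteration bound

**Theorem 1.** *Let (1) be monotone, and let the input satisfy the condition in Figure 1. Algorithm 2.3 returns a strictly feasible pair with $X\bullet Y\le\epsilon$ after at most $80\sqrt n\,T+2$ iterations. If the central path has type $(k,q,C)$, then the number of iterations is also*
$$O\Big(n^{9/2}\,k\,\min\{q^8,\ n^216^n\}\,\big(C+\log(n(T+2))\big)\Big). \tag{9}$$

*Proof.* The output is correct by Lemmas 2(a) and 3. Since $m$ starts at 1 and never falls below 1, there are no more rejections than acceptances. Each acceptance increases $j$, so there are at most $\lceil T/h\rceil\le40\sqrt n\,T+1$ acceptances. This proves the first bound.

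Now let $\Sigma$ be the union of the sets of Lemma 7 over all pieces. Then $|\Sigma|=O(kn^3\nu)$ and $0,T\in\Sigma$. Let $c\ge1$ be an absolute constant that can serve as the exponent of $K$ in Lemma 8, and put
$$\rho(t)=\max\Big\{1,\ \frac{\operatorname{dist}(t,\Sigma)}{32\nu}-c\log K\Big\}.$$

Every trial with $m\le\rho(t_j)$ is accepted. For $m=1$ this is Lemma 3. For $m>1$ we have $(m+1)h\le\ell(t_j)/2$ and
$$K^ce^{-\ell(t_j)/(4\nu)}\le e^{-8m}\le2^{-11m},$$
so Lemmas 4 and 8 apply.

Next, $m\ge\rho(t_j)/2$ at every iteration. This is true initially, because $\rho(0)=1$. A rejection requires $m>\rho(t_j)$, so halving preserves the inequality. Since $\rho$ is 1-Lipschitz, an accepted trial has $\rho\le2m+mh\le3m$ on $[t_j,t_{j+m}]$. Thus doubling also preserves it.

The last estimate shows that an accepted trial satisfies $\int_{t_j}^{t_{j+m}}dt/\rho\ge h/3$. All acceptances except the last end in $[0,T]$. Integrating on each side of each point of $\Sigma$, we bound their total number by
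$$1+\frac3h\int_0^T\frac{dt}{\rho(t)}\le1+\frac3h\cdot2|\Sigma|\cdot32\nu\big(c\log K+1+\log(1+T)\big).$$
This is $O(n^{7/2}k\nu^2\log K)$, which is (9). ∎

## 4. Bounds for classes of problems

### 4.1. Arbitrary monotone problems

The first lemma bounds the type by algebraic degrees alone. The sizes of the coefficients play no role.

**Lemma 9.** *Suppose that, for each $i$, the points $(\mu,p_i)$, $\mu>0$, lie on an irreducible complex plane curve of degree at most $\Delta$. Then, for every $T$, the path has type*
$$\big(O(n\Delta^6),\ \Delta,\ O(\sqrt n\log(\Delta+1))\big).$$

*Proof.* Fix a pivot $p$. Let $\sum c_{ab}\mu^ap^b=0$ be the equation of its curve, with $M\le(\Delta+1)^2$ nonzero terms. For any two terms, the binomial
$$|c_{ab}|\mu^ap^b-|c_{a'b'}|\mu^{a'}p^{b'}$$
either vanishes on the whole curve or, by Bézout's theorem, has at most $\Delta^2$ zeros on it. So at most $M^2\Delta^2$ points divide $[0,T]$ into intervals on which the order of the moduli of the terms is fixed.

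The terms sum to zero, so the two largest moduli have ratio in $[1,M]$. If these two terms have $b\ne b'$, then (2) holds with exponent $(a'-a)/(b-b')$ and error $\log M$. If $b=b'$, then $a\ne a'$, and the interval has length at most $\log M$. By (7), condition (2) then holds with exponent 0 and error $\sqrt n\log M$. Finally, take the common refinement over all pivots. ∎

**Theorem 2.** *For every monotone problem (1) with a starting point as in Figure 1, Algorithm 2.3 stops within*
$$2^{O(n^2)}\log(T+2)$$
*iterations. If $\{Y:(X,Y)\in\mathcal F\}$ has dimension $r$, it stops within $(n+1)^{O(r+1)}\log(T+2)$ iterations.*

*Proof.* We use the Bézout inequality [8]: each irreducible component of the complex zero set of $s$ polynomials of degree at most $d\ge1$ has degree at most $d^s$.

In the $(N+1)$-dimensional space $\mathcal F\times\mathbb R$, the path satisfies the $N$ quadratic equations $XY+YX=2\mu I$. Their Jacobian along $\mathcal F$ is nonsingular on the path. Indeed, in a common eigenbasis of $X$ and $Y$, with eigenvalues $x_i$ and $y_i$, a kernel vector satisfies
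$$(x_i+x_l)\Delta Y_{il}=-(y_i+y_l)\Delta X_{il},$$
and monotonicity forces it to vanish.

The path is thus a connected set of smooth points of the zero set. It lies on a single irreducible curve, of degree at most $2^N$. In homogeneous coordinates, the map to $(\mu,p_i)$ is given by polynomials of degree at most $n$. The closure of its image is therefore an irreducible plane curve of degree at most $n2^N$. Lemma 9 and Theorem 1 give the first claim.

For the second claim, parametrize the possible $Y$ injectively and affinely by $y\in\mathbb R^r$. Then $\mathcal F$ is defined by $r$ affine equations in $(X,y)$. Substituting $X=\mu Y(y)^{-1}$ and multiplying by $\det Y(y)$ gives $r$ equations of degree at most $n+1$ in $(y,\mu)$.

Their Jacobian in $y$ is nonsingular on the path. A kernel vector gives a direction of $\mathcal F$ with $\Delta X=-\mu Y^{-1}\Delta YY^{-1}$, which is zero by monotonicity. So the path lies on an irreducible curve of degree at most $(n+1)^r$. By Jacobi's identity for complementary minors,
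$$p_i=\mu\det Y_{>i}/\det Y_{\ge i},$$
where the subscripts denote principal submatrices. Hence Lemma 9 applies with $\Delta=(n+1)^{r+1}$. ∎

The dimension $r$ is the rank of $L$ when $Y=L(X)+Q$. For SDO it is the number of independent equality constraints.

### 4.2. Strongly monotone problems

**Lemma 10.** *Suppose that $R^{-1}A(\mu)\preceq X(\mu)\preceq RA(\mu)$ on an interval, where $A(\mu)=A_0+\sqrt\mu A_1+\mu A_2$ and $A_0,A_1,A_2\succeq0$. Then the interval splits into $O(n^2)$ pieces with $q=2$ and $C=\log((2n+1)R)$.*

*Proof.* By the Cauchy–Binet formula, each leading minor of $A(\mu)$ is a polynomial in $\sqrt\mu$ of degree at most $2n$ with nonnegative coefficients. It is within a factor $2n+1$ of its largest term, and that term changes at most $2n$ times.

The $i$-th pivot of $X\succ0$ equals $\min\{x^TXx:x_i=1,\ x_l=0\text{ for }l>i\}$. Thus the pivots of $X(\mu)$ and $A(\mu)$ agree within a factor $R$. ∎

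**Theorem 3.** *Let $\mathcal F$ be given by $Y=L(X)+Q$, where $L(X)\bullet X\ge\sigma\|X\|^2$ and $\|L(X)\|\le\kappa\sigma\|X\|$ for some $\sigma>0$. For every $Q$ and every starting point as in Figure 1, Algorithm 2.3 stops within $O(n^{15/2}\log(n\kappa(T+2)))$ iterations.*

*Proof.* Rescaling $Y$ and $\mu$, we may take $\sigma=1$. Let $(X^*,Y^*)$ solve (1), put $Z^*=X^*-Y^*$, and let $(X,Y)$ be the $\mu$-center. Since $(X-X^*)\bullet(Y-Y^*)\le n\mu$, we have $\|X-Y-Z^*\|\le2\kappa\sqrt{n\mu}$.

Define $\tilde X=\frac12\big(Z^*+((Z^*)^2+4\mu I)^{1/2}\big)$ and $\tilde Y=\mu\tilde X^{-1}=\tilde X-Z^*$. Then
$$\operatorname{Tr}(X\tilde X^{-1})+\operatorname{Tr}(\tilde XX^{-1})-2n=-\frac{(X-\tilde X)\bullet(Y-\tilde Y)}{\mu}\le\frac{\|X-Y-Z^*\|^2}{4\mu}\le n\kappa^2.$$
So $X$ and $\tilde X$ agree within a factor $3n\kappa^2$ in the semidefinite order.

The eigenvalue of $\tilde X$ belonging to an eigenvalue $z$ of $Z^*$ is within a factor 2 of $z$, $\sqrt\mu$ or $\mu/|z|$, according as $z>\sqrt\mu$, $|z|\le\sqrt\mu$ or $z<-\sqrt\mu$. Lemma 10 therefore applies on at most $n+1$ intervals with $R=6n\kappa^2$. Theorem 1 completes the proof. ∎

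This covers both test problems of [1]. For semidefinite least squares with a coefficient matrix $A$ of full column rank, one may take $\kappa=\operatorname{cond}(A)^2$. For $L(X)=AXA$ with $A\succ0$, a congruence reduces $L$ to the identity and preserves the hypothesis of Lemma 10. In that case the bound holds with $\kappa=1$ for all $A$ and $Q$.

### 4.3. Comparison with polygonal methods

For $0<\beta\le1$, let $\mathcal N_\beta$ be the set of positive definite pairs in $\mathcal F$ with $\lambda_{\min}(XY)\ge\beta\,X\bullet Y/n$. The usual short-step, long-step and predictor-corrector methods produce polygonal lines in such a neighborhood.

**Theorem 4.** *Suppose that a polygonal line with $s$ segments lies in $\mathcal N_\beta$ and joins a pair with gap at least $n\mu_0$ to a pair with gap at most $\epsilon$. From a starting point as in Figure 1, Algorithm 2.3 stops within $O(n^7s\log((T+2)/\beta))$ iterations.*

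*Proof.* Let $(X,Y)\in\mathcal N_\beta$ and $\mu=X\bullet Y/n$. Monotonicity gives $X\bullet Y(\mu)+X(\mu)\bullet Y\le2n\mu$. Hence $X\preceq2nX(\mu)$ and $Y\preceq2nY(\mu)$. Together with $X\succeq\beta\mu Y^{-1}$, this gives
$$\frac\beta{2n}X(\mu)\preceq X\preceq2nX(\mu). \tag{10}$$

Consider half of a segment, with $X=(1-u)X_a+uX_b$ and $0\le u\le1/2$. Here $X$ is within a factor 2 of $X_a+uX_b$. Moreover, $f(u)/4\le\mu\le f(u)$, where $f(u)=c_0+c_1u+c_2u^2$ has positive coefficients.

The values $\mu\le2c_0$ occupy a $t$-interval of length at most $\log8$. On it, (7) gives (2) with exponents 0 and $C=O(\sqrt n)$. For $\mu>2c_0$, the number $u$ is within a factor 4 of $\min\{\mu/c_1,\sqrt{\mu/c_2}\}$. By (10), Lemma 10 then applies on at most two intervals with $R=O(n/\beta)$.

The intervals from all half-segments cover $[0,T]$. Thus the path has type $(O(n^2s),\,2,\,O(\sqrt n+\log(1/\beta)))$, and Theorem 1 applies. ∎

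The reverse comparison fails, in the spirit of [12]. Take $n=2$, $L(X)=X$ and $Q=\operatorname{Diag}(0,1)$. For $\mu\le1$, (10) shows that $X_{11}\asymp\sqrt\mu$ and $X_{22}\asymp\mu$ on $\mathcal N_\beta$, with constants depending only on $\beta$.

Consider a segment in $\mathcal N_\beta$ whose ends have parameters $\mu_a<\mu_b\le1$. The gap is convex along it, so $\mu\le1$ throughout. At $u=\sqrt{\mu_a/\mu_b}$, the entry $X_{11}^2$ has order $\mu_a$, while $X_{22}$ has order $\sqrt{\mu_a\mu_b}$. Hence $\mu_b/\mu_a$ is bounded in terms of $\beta$. For fixed $\beta$ and $\mu_0=1$, every polygonal method therefore needs a number of segments proportional to $\log(1/\epsilon)$. Algorithm 2.3 needs $O(\log\log(1/\epsilon))$ iterations.

## 5. Conclusion and future works

Taking powers of one short step is enough to make a full NT-step method doubly logarithmic in the accuracy. This holds for all monotone SDLCPs started near the central path, with a constant that depends only on the order, and the classical polynomial bound is retained.

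The results count iterations in exact arithmetic. We make no claim about bit complexity, and we have not tested the algorithm numerically. Two questions remain open. The first is whether the factor $2^{O(n^2)}$ in Theorem 2 can be lowered to $2^{O(n)}$. By Theorem 1, it would suffice to show that every central path has type $(2^{O(n)},\infty,2^{O(n)})$. The second is whether a different extrapolation can make (9) polynomial in $\log q$.
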